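# Tight Limits of Block-Diagonal Preconditioning with a Shared Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-basis preconditioners keep one diagonal block of the gradient second-moment matrix per output neuron, and represent all blocks in one rank-$k$ basis. Their existing justification permits a loss that grows with the number of neurons $m$. We determine how far this loss can be reduced when the basis is shared exactly and the output neurons may be rotated in hindsight. Under the best rotation, the worst-case loss is $\Theta(\min\{m,k^{3/2}\})$ in squared Frobenius norm and $\Theta(\min\{\sqrt m,k\})$ in the trace term of Adagrad's regret bound. One efficiently computable rotation attains both rates, as well as the optimal worst-case rate in every Schatten norm. Merging neurons into larger blocks improves the width-independent Frobenius rate until a block holds $k$ neurons, and never improves the width-independent Adagrad rate. In the semidefinite order, with mixtures of rotations allowed, the optimal width-independent constant is exactly $k^2$. Finally, we show that the $m^{3/4}$ escaped-mass bound of Yen et al. is attained by their algorithm, run with rank two and exact eigenvectors.

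## 1 Introduction

Full-matrix Adagrad [2] preconditions with the second-moment matrix $H=\sum_t g_tg_t^T$, which is too large to store for a modern layer. Yen et al. [1] compress it using two empirical properties: (a) $H$ is dominated by its $m$ diagonal blocks, one per output neuron, and (b) these blocks nearly share a basis of small rank $k$. Their regret bound has a leading term that depends only on the diagonal blocks, and a second term for the mass that escapes their sketch.

The support for (a) is a pairwise inequality [1, Lemma 1]. Summed over pairs, it shows that the diagonal blocks hold at least a $1/m$ fraction of $\|H\|_F^2$. This cannot be improved in the original coordinates, even for $k=1$, because all neurons may receive the same gradient. However, that example becomes exactly block-diagonal after a rotation of the output neurons, and optimizers such as SOAP [3] already work in rotated coordinates. We therefore ask whether property (b) *implies* property (a) once a rotation is allowed, and with what loss.

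We show that it does, with a loss independent of the width, and we construct examples that no rotation can improve. The loss depends on how it is measured. It has order $k^{3/2}$ for the squared Frobenius norm used in [1], and order $k$ for the leading term of the regret bound. For mixtures of rotations in the semidefinite order, it tends to exactly $k^2$ as the width grows. We obtain these results for every block size, and the first two extend to all Schatten norms and to a general class of concave trace functions. A separate example shows that the bound in [1] on the escaped mass has the correct order in $m$.

**Notation.** We write $\|X\|$, $\|X\|_F$ and $\|X\|_{S_p}$ for the operator, Frobenius and Schatten-$p$ norms, and $X^+$ for the pseudoinverse. The map $\mathrm{vec}$ stacks columns, and $O(m)$ is the orthogonal group. The letter $c$ denotes a positive absolute constant. Spectra of different lengths are compared after padding with zeros.

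## 2 Main Results

Consider a layer with $b$ inputs and $m$ outputs. We assume that its gradients have the form $BG_1,\dots,BG_T$, where $B\in\mathbb R^{b\times k}$ has orthonormal columns and $G_t\in\mathbb R^{k\times m}$. Every such sequence can occur in a fully connected layer: take the input batch $B^T$ and the output gradient $G_t$. We work in the coordinates of $B$ and set
$$A=[\mathrm{vec}(G_1),\dots,\mathrm{vec}(G_T)],\qquad H=AA^T .$$
Thus $H$ ranges over all positive semidefinite $mk\times mk$ matrices.

Let $m=Nq$, so that there are $N$ blocks of $q$ neurons, and put $\bar q=\min\{q,k\}$. The choice in [1] is $q=1$. For $V\in\mathbb R^{m\times r}$, let $A_V=(V^T\otimes I_k)A$, whose columns are $\mathrm{vec}(G_tV)$. A rotation $U=[U_1,\dots,U_N]\in O(m)$ with $U_i\in\mathbb R^{m\times q}$ gives the block-diagonal approximation
$$\Delta_U=\mathrm{Diag}(A_{U_1}A_{U_1}^T,\dots,A_{U_N}A_{U_N}^T).$$
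The rotation changes only the optimizer's coordinates. It affects neither the network nor the shared basis.

### 2.1 Block-diagonal Structure after Rotation

For $1\le p\le\infty$, define
$$\ell_p=\min\{N,\;k^{1+1/p}\,\bar q^{\,1/p-1}\}.$$
All proofs are in the appendix.

**Theorem 1** *Let $k,q,N\ge1$.*

*(a) For every $H$, the rotation $U$ of Algorithm 1 satisfies, simultaneously for all $1\le p\le\infty$,*
$$\|H\|_{S_p}\le 4\,\ell_p^{1-1/p}\,\|\Delta_U\|_{S_p}.$$

*(b) For each $1\le p\le\infty$, there is $H\ne0$ such that every $U\in O(m)$ satisfies*
$$\|H\|_{S_p}\ge c\,\ell_p^{1-1/p}\,\|\Delta_U\|_{S_p}.$$

For $p=2$ and $q=1$, the fraction $1/m$ from [1] improves to order $1/\min\{m,k^{3/2}\}$, and no further. For a single gradient, its right singular vectors already give a fraction of at least $1/k$. The extra factor $\sqrt k$ therefore comes from accumulating gradients over time. Blocks of $k$ neurons remove this factor, and larger blocks give no further gain as long as at least $k$ blocks remain.

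### 2.2 A Single Rotation for All Norms

**Why not use an eigenbasis?** The output-side rotation in SOAP is the eigenbasis of $\sum_tG_t^TG_t$. It does not attain the rate in Theorem 1.

To see this, let $q=1$, let $k$ be a power of two, and take $m=k^2$ and $T=k$. The tensor products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
give orthogonal $k\times k$ matrices $P_1,\dots,P_m$ with $\mathrm{Tr}(P_i^TP_j)=0$ for $i\ne j$. Set $A_{e_i}=w_iP_i$ with distinct $w_i>0$. Then $\sum_tG_t^TG_t$ is diagonal with distinct entries, so its eigenbasis is the standard basis. The loss is
$$\frac{\|H\|_F^2}{\|\Delta_I\|_F^2}=\frac{(\sum_iw_i^2)^2}{\sum_iw_i^4},$$
which tends to $k^2$ as all $w_i\to1$.

**How is the rotation built?** For $y\in\mathbb R^T$, let $G(y)=\sum_ty_tG_t$. Put $K=A^TA$ and $D_V=A_V^TA_V$. Then
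$$y^TD_Vy=\|G(y)V\|_F^2,\qquad \sum_{i=1}^ND_{U_i}=K. \tag{1}$$
The nonzero spectra of $H$ and $\Delta_U$ are those of $K$ and $\mathrm{Diag}(D_{U_1},\dots,D_{U_N})$, respectively. The shared basis enters through one fact: $G(y)$ has only $k$ rows.

We build $U$ in pieces. If $q\le k$, each block is one piece. If $q>k$, we split each block into pieces with sizes in $[k,2k)$. Let $r_1,\dots,r_J$ be the piece sizes in order. Odd steps capture a large eigenvalue of the remaining matrix, and even steps cover the leading eigenvectors of the original matrix.

---

**Algorithm 1** Alternating Deflation

---

Compute orthonormal eigenvectors $y_1,\dots,y_T$ of $K$, in decreasing order of eigenvalue.

List the $k$ rows of $G(y_1)$, then those of $G(y_2)$, and so on.

**for** $j=1,\dots,J$ **do**

- Let $W_j$ be an orthonormal basis of the orthogonal complement of $V_1,\dots,V_{j-1}$.
- If $j$ is odd, take a top unit eigenvector $y$ of $D_{W_j}$. Set $V_j=W_jZ$, where $Z$ holds $r_j$ leading right singular vectors of $G(y)W_j$.
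- If $j$ is even, take the next $r_j$ vectors of the list, or all that remain. Choose $r_j$ orthonormal columns $V_j$ in the span of $W_j$, such that their span contains the projections of these vectors onto the span of $W_j$.

**end for**

Return $U=[V_1,\dots,V_J]$.

---

Given $H$, any factorization $H=AA^T$ can be used, and the algorithm needs $O(m)$ matrix decompositions.

### 2.3 Regret Bound Analysis

The leading term in [1, Theorem 1] is proportional to $\mathrm{Tr}\,\Delta_I^{1/2}$, while the full-matrix guarantee involves $\mathrm{Tr}\,H^{1/2}$. We compare such quantities for every *admissible* $f:[0,\infty)\to[0,\infty)$, meaning that $f$ is continuous, concave and nondecreasing with $f(0)=0$. Define
$$\Phi_L(H)=L\,\mathrm{Tr}f(H/L).$$
For integer $L$, this is the value obtained by splitting each eigenvalue of $H$ into $L$ equal parts.

**Theorem 2** *Let $k,q,N\ge1$ and $\ell=\min\{N,k^2\}$.*

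*(a) For every $H$, the rotation $U$ of Algorithm 1 satisfies, for every admissible $f$,*
$$\mathrm{Tr}f(\Delta_U)\le\Phi_{\min\{N,4k^2\}}(H)\le4\,\Phi_\ell(H).$$

*(b) There is $H\ne0$ such that, for every $U\in O(m)$ and every admissible $f$,*
$$\mathrm{Tr}f(\Delta_U)\ge c\,\Phi_\ell(H).$$

For $f(x)=\sqrt x$, the worst-case ratio is $\Theta(\min\{\sqrt N,k\})$. Thus $k^2$ very large blocks can lose as much as one block per neuron. For $f(x)=\log(1+x/\epsilon)$ and $\epsilon\to0$, the ratio of log-determinants is $\Theta(\min\{N,k^2\})$.

The upper bound tolerates an approximately shared basis. Suppose the gradients have total squared norm $\tau$ outside the span of $B$, and choose $U$ from their projections onto it. The residual blocks have at most $bm$ singular values, whose squares sum to $\tau$. By the triangle inequality for $\|\cdot\|_{S_1}$, the unprojected gradients satisfy $\mathrm{Tr}\,\Delta_U^{1/2}\le2k\,\mathrm{Tr}\,H^{1/2}+\sqrt{bm\tau}$.

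We now turn to the second term of the regret bound. Here the gradient $g_t^{(i)}\in\mathbb R^b$ of block $i$ need not lie in a common rank-$k$ subspace. Starting from zero, the algorithm of [1] forms
$$M_t^{(i)}=B_{t-1}R_{t-1}^{(i)}B_{t-1}^T+g_t^{(i)}(g_t^{(i)})^T$$
and lets $B_t$ hold the top $k$ eigenvectors of $\sum_i(M_t^{(i)})^2$. It obtains $R_t^{(i)}$ from $B_t^TM_t^{(i)}B_t$ by subtracting the smallest eigenvalue times the identity. The escaped mass is
$$\rho_T^{(i)}=\sum_{t\le T}\|M_t^{(i)}-B_tR_t^{(i)}B_t^T\|.$$

**Theorem 3** *Run this algorithm with $k=2$, $b=3$ and exact eigenvectors. For every $m\ge4$, there is a nonzero gradient sequence with*
$$\sum_{i=1}^m(\rho_T^{(i)})^{1/2}\ge\frac{m^{3/4}}{16}\Big(\sum_{i,t}\|g_t^{(i)}\|^2\Big)^{1/2}.$$

This matches the order of [1, Theorem 2]. Keeping no basis at all would give the factor $m^{1/2}$, by Cauchy–Schwarz. Moving a shared basis can therefore increase this term by a factor of order $m^{1/4}$.

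### 2.4 Step Size Analysis

Let $\bar\Delta_U=(U\otimes I)\Delta_U(U^T\otimes I)$ be the block approximation in the original coordinates. For a finitely supported distribution $\pi$ on $O(m)$, define
$$\Lambda(H,\pi)=\big\|H^{1/2}\,\mathbb E_{U\sim\pi}[\bar\Delta_U^+]\,H^{1/2}\big\|.$$
For a single rotation, this is the least $\Lambda$ with $H\preceq\Lambda\bar\Delta_U$. In general, $2/\Lambda$ is the stability threshold for the step size when a quadratic with Hessian $H$ is preconditioned by $\mathbb E[\bar\Delta_U^+]$.

**Theorem 4** *For all $k,q,N\ge1$,*
$$\frac{Nk^2}{N+k^2}\le\sup_H\inf_\pi\Lambda(H,\pi)\le\min\{N,k^2\}.$$

The best constant independent of $N$ is thus exactly $k^2$. For the default rank $k=32$ of [1] and $N=1024$ blocks, there is an $H$ that forces $\Lambda\ge512$ for every rotation and every mixture of rotations.

### 2.5 Comparison with Existing Bounds

Table 1 compares our results with the classical bounds for a fixed partition into $N$ blocks [4]. Without rotation, all four classical bounds are attained by a single gradient with identical columns.

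Table 1: Worst-case loss with $N$ blocks of $q$ neurons and an exactly shared rank-$k$ basis.

| Quantity | Fixed coordinates | Best rotation |
|---|---|---|
| $\lVert H\rVert_F^2/\lVert\Delta\rVert_F^2$ | $N$ | $\Theta(\min\{N,k^{3/2}/\sqrt{\bar q}\})$ |
| $\lVert H\rVert/\lVert\Delta\rVert$ | $N$ | $\Theta(\min\{N,k/\bar q\})$ |
| $\mathrm{Tr}\,\Delta^{1/2}/\mathrm{Tr}\,H^{1/2}$ | $\sqrt N$ | $\Theta(\min\{\sqrt N,k\})$ |
| $\Lambda$ (mixtures allowed) | $N$ | tends to $k^2$ as $N\to\infty$ |

## 3 Hard Instances

### 3.1 Gaussian Gradients

The lower bounds in Theorems 1 and 2 use Gaussian gradients. A rotation chosen in hindsight can create large singular values in a block, but the next lemma limits their total energy. Balancing this energy against the remaining singular values determines the right horizon $T$ for each norm.

**Lemma 1** *If $kq\le T\le mk$, there is $A\in\mathbb R^{mk\times T}$ with $\|A\|^2\le16mk$ and $\|A\|_F^2\ge mkT/4$, such that every $V\in\mathbb R^{m\times q}$ with orthonormal columns satisfies*
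$$\sum_j\big(\sigma_j(A_V)-10\sqrt T\big)_+^2\le100\,mq. \tag{2}$$

### 3.2 Geometrically Decaying Gradients

Theorem 4 uses generic gradients whose sizes decay rapidly. Each block is then dominated by the earliest gradients that it sees. A rotation can hide early gradients from a block, but it has only $d=m(m-1)/2$ degrees of freedom for doing so.

Put $n=kq$. For an $n$-element set $I\subseteq\{1,\dots,T\}$, define its delay as $w(I)=\sum_{t\in I}t-n(n+1)/2$.

**Lemma 2** *For $T=n+d$, there are $G_1,\dots,G_T$ with the following property. For every $U\in O(m)$, there are $n$-element sets $I_1,\dots,I_N$ with $\sum_iw(I_i)\le d$, such that the columns of $A_{U_i}$ indexed by $I_i$ are linearly independent for each $i$.*

### 3.3 A Slowly Turning Basis

For Theorem 3, one block of mass about $\sqrt m$ turns the shared basis through an angle of order $m^{-1/2}$ per round, using gradients of constant size. Meanwhile, $m-2$ idle blocks are repeatedly projected onto the new basis. Each idle block loses mass quadratically in the angle, but is charged escaped mass linearly in the angle.

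## 4 Related Work

**Block structure in neural networks.** Collobert [5] observed nearly block-diagonal Hessians. Dong et al. [6] prove such structure at random initialization as the number of classes grows. Deng et al. [7] study diagonal dominance of gradient outer products, also at initialization. Our results concern arbitrary gradient sequences, and assume a shared basis and a free rotation instead.

**Measurements and entangled subspaces.** For $q=1$, passing from $H$ to $\Delta_U$ is a measurement on one half of a bipartite state. Measurement in the eigenbasis of the marginal is studied as diagonal discord [8]. The $k^2$-fold splitting in Theorem 2(a) is a majorization form of the standard entropy bound for that measurement, which follows from the Araki–Lieb inequality [9]. We do not claim this bound by itself as new.

For $q=1$, our Gaussian examples are real versions of the highly entangled random subspaces of [10, 11]. The dimension $k^{1+1/p}$ appears in [11], and Aubrun, Szarek and Werner [12] derive it from Dvoretzky's theorem. We use the same concentration method. To our knowledge, the matching rotation for an arbitrary $H$ in Theorem 1(a), the dependence on block size, and the examples in Theorems 3 and 4 are new.

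## 5 Conclusions

After a rotation, an exactly shared rank-$k$ basis makes the block-diagonal approximation accurate up to factors independent of the width. Our examples show that these factors have the optimal order in the worst case. Stronger guarantees of this kind need further assumptions on the gradients, or a preconditioner that is not block-diagonal.

## Limitation

Algorithm 1 needs the whole matrix $H$, so it is not a low-memory optimizer. Theorems 2 and 3 concern the terms in regret guarantees, and do not bound realized regret from below. The constants $c$ in Theorems 1 and 2 are small and have not been optimized, so those lower bounds describe growth in $k$ rather than behavior at $k=32$. The upper bound in Theorem 4 is proved for mixtures of rotations.

## 6 Appendix

### 6.1 Standard Facts

We use the following matrix facts [4].

- The spectrum of a symmetric matrix majorizes that of its block-diagonal part. If $x$ majorizes $y$, then $\sum_jf(x_j)\le\sum_jf(y_j)$ for concave $f$, and the reverse holds for convex $f$.
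- The map $X\mapsto\mathrm{Tr}f(X)$ is concave for concave $f$ and convex for convex $f$.
- Mirsky's inequality states that $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_F^2$.

Applying the second fact to (1) gives, for every $U$ and every admissible $f$,
$$\|H\|_{S_p}\le N^{1-1/p}\|\Delta_U\|_{S_p},\qquad \mathrm{Tr}f(\Delta_U)\le\Phi_N(H). \tag{3}$$
Since $f$ is nondecreasing, we also have $\Phi_{aL}\le a\Phi_L$ for $a\ge1$.

We use three further facts from [13].

- An $r\times s$ standard Gaussian matrix has expected operator norm at most $\sqrt r+\sqrt s$.
- A $\beta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\beta^2)}$.
- By the usual volume argument, the unit ball of an $r$-dimensional normed space contains a $1/2$-net with at most $5^r$ points.

### 6.2 Proof of Theorem 1(a)

Write $K_j=D_{W_j}$ and $D_j=D_{V_j}$. Then $K_1=K$, $K_{j+1}=K_j-D_j$ and $K_{J+1}=0$.

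At an odd step, $G(y)W_j$ has rank at most $k$ and squared Frobenius norm $\|K_j\|$. Since $r_j\ge\bar q$, equation (1) gives
$$\|D_j\|\ge\|G(y)V_j\|_F^2\ge(\bar q/k)\,\|K_j\|. \tag{4}$$

Fix $1\le p<\infty$ and put $d_j=\|D_j\|_{S_p}$. Let $j'=j$ for odd $j$, and $j'=j-1$ for even $j$. By (4),
$$\|K_j\|\le\|K_{j'}\|\le(k/\bar q)\,d_{j'}.$$
Also, $D_j$ has rank at most $kr_j\le2k\bar q$, so $\mathrm{Tr}\,D_j\le(2k\bar q)^{1-1/p}d_j$. Convexity of $X\mapsto\mathrm{Tr}\,X^p$ now gives
$$\mathrm{Tr}\,K_j^p-\mathrm{Tr}\,K_{j+1}^p\le p\,\mathrm{Tr}(K_j^{p-1}D_j)\le p\,(k/\bar q)^{p-1}(2k\bar q)^{1-1/p}\,d_{j'}^{\,p-1}d_j.$$

Each index occurs at most twice as $j'$, so Hölder's inequality gives $\sum_jd_{j'}^{\,p-1}d_j\le2\sum_jd_j^p$. The pieces refine the blocks, so $\sum_jd_j^p\le\mathrm{Tr}\,\Delta_U^p$. Summing over $j$ yields
$$\mathrm{Tr}\,H^p\le4p\,\big(k^{1+1/p}\,\bar q^{\,1/p-1}\big)^{p-1}\,\mathrm{Tr}\,\Delta_U^p .$$
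Take $p$-th roots, use $4p\le4^p$, and combine with (3). The case $p=\infty$ follows by taking limits. ∎

### 6.3 Proof of Theorem 2(a)

Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $K$, and fix $1\le t\le T$. Consider the first $s$ pieces, where $s=\min\{J,2\lceil kt/q\rceil\}$ if $q\le k$, and $s=\min\{J,2t\}$ otherwise. These pieces contain at most $4kt$ columns.

Either they span $\mathbb R^m$, or the even steps among them have used the first $kt$ vectors of the list. In both cases their span contains all rows of $G(y_1),\dots,G(y_t)$. Hence $y_a^TK_{s+1}y_a=0$ for $a\le t$, and
$$\sum_{j\le s}\mathrm{Tr}\,D_j\ge\sum_{a\le t}y_a^T(K-K_{s+1})y_a=\lambda_1+\dots+\lambda_t .$$

Put $L=4k^2$, and let $\nu$ be the combined spectrum of $D_1,\dots,D_J$ in decreasing order. The first $s$ pieces contribute at most $Lt$ nonzero eigenvalues, so
$$\nu_1+\dots+\nu_{Lt}\ge\lambda_1+\dots+\lambda_t.$$

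Let $\lambda'$ consist of $L$ copies of each $\lambda_a/L$. The partial sums of $\nu$ are concave in the index, those of $\lambda'$ are linear between multiples of $L$, and the totals agree. Thus $\nu$ majorizes $\lambda'$.

The spectrum of $\Delta_U$ majorizes $\nu$, because the pieces refine the blocks. Therefore $\mathrm{Tr}f(\Delta_U)\le\Phi_{4k^2}(H)$. Combining this with (3) and $\Phi_{aL}\le a\Phi_L$ completes the proof. ∎

### 6.4 Proof of Lemma 1

Let $A$ have independent standard Gaussian entries. Since $T\le mk$, we have $\mathbb E\|A\|\le2\sqrt{mk}$, and hence
$$\Pr[\|A\|>4\sqrt{mk}]\le e^{-2}<0.14.$$
The Chernoff bound for a chi-squared variable gives
$$\Pr[\|A\|_F^2<mkT/4]\le(e^{3/4}/4)^{mkT/2}<0.73.$$

On $kq\times T$ matrices, define the norm
$$\psi(X)=\min_{X=X'+X''}\max\Big\{\frac{\|X'\|}{\sqrt T},\ \frac{\|X''\|_F}{\sqrt{mq}}\Big\}.$$
Fix $V\in\mathbb R^{m\times q}$ with $\|V\|\le1$. Then $A_V$ is distributed as a contraction times a $kq\times T$ standard Gaussian matrix. Since $kq\le T$, we get $\mathbb E\,\psi(A_V)\le2$. The map $A\mapsto\psi(A_V)$ is $(mq)^{-1/2}$-Lipschitz, so
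$$\Pr[\psi(A_V)>5]\le e^{-9mq/2}.$$

Take a $1/2$-net of the operator-norm unit ball of $\mathbb R^{m\times q}$. The probability that $\psi(A_V)>5$ at some net point is at most $(5e^{-9/2})^{mq}<0.06$. The three failure probabilities sum to less than one, so some $A$ avoids all three events.

For this $A$, let $\psi^*=\max_{\|V\|\le1}\psi(A_V)$. The map $V\mapsto\psi(A_V)$ is a seminorm, so $\psi^*\le5+\psi^*/2$, and hence $\psi^*\le10$. Every $A_V$ is thus within Frobenius distance $10\sqrt{mq}$ of a matrix with operator norm at most $10\sqrt T$. Mirsky's inequality gives (2). ∎

### 6.5 Proof of Theorem 1(b)

Take $T=\lceil mk/\ell_p\rceil$ and $L=mk/T$. Since $1\le\ell_p\le N$, we have $kq\le T\le mk$ and $\ell_p/2\le L\le\ell_p$. Let $A$ be given by Lemma 1, and fix any $U$.

Call a singular value $\sigma$ of a block $A_{U_i}$ *large* if $\sigma>20\sqrt T$. A large value satisfies $\sigma\le2(\sigma-10\sqrt T)$. By (2), the squares of the large values sum to at most $400mq$ in each block, and to at most $400m^2$ over all blocks. Since also $\sigma^2\le16mk$, each large value satisfies $\sigma^2\le400m\bar q$.

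For $p<\infty$, it follows that
$$\mathrm{Tr}\,\Delta_U^p\le(400T)^{p-1}\,\mathrm{Tr}\,H+400m^2(400m\bar q)^{p-1}.$$
On the other hand, $H$ has rank at most $T$ and trace at least $mkT/4$, so $\mathrm{Tr}\,H^p\ge(mk/4)^{p-1}\,\mathrm{Tr}\,H$. Dividing gives
$$\frac{\mathrm{Tr}\,\Delta_U^p}{\mathrm{Tr}\,H^p}\le\Big(\frac{1600}{L}\Big)^{p-1}\Big(1+1600\,\frac{L^p\,\bar q^{\,p-1}}{k^{p+1}}\Big)\le1601^p\,L^{1-p},$$
where the last step uses $L^p\le k^{p+1}\bar q^{\,1-p}$. This proves the claim with $c=1/3202$.

For $p=\infty$, the inequality $L\le k/\bar q$ gives $m\bar q\le T$. Hence $\|\Delta_U\|\le400T$, while $\|H\|\ge mk/4$. The same constant works. ∎

### 6.6 Proof of Theorem 2(b)

If $\ell<1600$, every $H$ satisfies $\mathrm{Tr}f(\Delta_U)\ge\Phi_1(H)\ge\Phi_\ell(H)/1600$.

Otherwise, take $T=\lceil1600mk/\ell\rceil$. Then $kq\le T\le mk$ and $\ell T\le3200mk$. Moreover, $\ell\le k^2$ implies $10m\le\sqrt{mkT}/4$. Let $A$ be given by Lemma 1 and fix any $U$.

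Let $\sigma$ run over the singular values of all blocks, so that $\sum_\sigma\sigma^2=\|A\|_F^2$. By (2) and the triangle inequality,
$$\Big(\sum_\sigma\min\{\sigma^2,100T\}\Big)^{1/2}\ge\|A\|_F-10m\ge\frac{\sqrt{mkT}}4 .$$
An admissible $f$ satisfies $f(x)\ge f(a)\min\{x,a\}/a$ for $a>0$. Taking $a=100T$ gives
$$\mathrm{Tr}f(\Delta_U)\ge\frac{mk}{1600}\,f(100T).$$
Finally, $H$ has rank at most $T$ and norm at most $16mk$, so
$$\Phi_\ell(H)\le\ell T\,f(16mk/\ell)\le3200\,mk\,f(100T).$$
The claim follows with $c=1/(1600\cdot3200)$. ∎

### 6.7 Proof of Theorem 3

Let $n=m-2$, $\mu=\sqrt n$ and $z=e_3$. We use $n$ idle blocks, one driving block and one anchor block. Any gradient not specified below is zero.

At the first step, each idle block receives $e_1$, the driver receives $\sqrt\mu\,e_1$, and the anchor receives $\sqrt2\,z$. We then perform $n$ rounds of two steps each. Before every round, the following invariant holds for some unit vector $v\perp z$ and some $0<a\le1$:

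- the basis spans $v$ and $z$;
- each idle block stores $avv^T$, the driver stores $\mu vv^T$, and the anchor stores $2zz^T$.

It holds initially with $v=e_1$ and $a=1$, because a $2\times2$ coefficient matrix of rank one is not shrunk.

**First step of a round.** Choose a unit vector $u$ orthogonal to $v$ and $z$, and give the driver the gradient $v+u$. In the basis $(v,u,z)$,
$$\sum_i(M^{(i)})^2=\begin{pmatrix}na^2+(\mu+1)^2+1&\mu+2&0\\ \mu+2&2&0\\0&0&4\end{pmatrix}.$$
The smaller eigenvalue of the upper $2\times2$ block is at most $2$, and the larger exceeds $2$. The new basis therefore spans $z$ and $v'=v\cos\theta+u\sin\theta$, where $0<\theta<\pi/4$ and
$$\tan2\theta=\frac{2(\mu+2)}{\mu^2a^2+\mu^2+2\mu}\in\Big[\frac1\mu,\frac2\mu\Big].$$
Consequently, $\sin\theta\le1/\mu$ and $\sin\theta\cos\theta\ge1/(2\sqrt{\mu^2+1})\ge1/(3\mu)$.

All projected blocks have rank one, so none is shrunk. Each idle block now stores $a\cos^2\theta\,v'v'^T$. In the rotated basis of the plane, its error matrix has an off-diagonal entry of magnitude $a\sin\theta\cos\theta$. Its escaped mass therefore increases by at least $a/(3\mu)$. The driver stores $\mu'v'v'^T$, where
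$$\mu'=\mu\cos^2\theta+1+\sin2\theta\in[\mu,\mu+2].$$

**Second step of a round.** Give the driver the gradient $\sqrt{\mu'-\mu}\,z$. The span of the basis is unchanged. The driver's coefficient matrix $\mathrm{Diag}(\mu',\mu'-\mu)$ is shrunk to $\mathrm{Diag}(\mu,0)$, which restores the invariant.

**Totals.** Throughout the $n$ rounds, $a\ge(1-1/n)^n\ge1/4$. Each idle block thus ends with escaped mass at least $\sqrt n/12$. The total squared norm of the gradients is at most $n+\sqrt n+2+4n\le7n$. Since $n\ge m/2$,
$$\frac{\sum_i(\rho_T^{(i)})^{1/2}}{\big(\sum_{i,t}\|g_t^{(i)}\|^2\big)^{1/2}}\ge\frac{n^{3/4}}{\sqrt{84}}\ge\frac{m^{3/4}}{16}.\qquad∎$$

### 6.8 Proof of Lemma 2

Recall that $n=kq$ and $d=\dim O(m)$. For a sequence $v_1,\dots,v_T\in\mathbb R^n$, call $t$ a *pivot* if $v_t$ lies outside the span of its predecessors. At a non-pivot time, $v_t$ is confined to that span. The sequences with pivot set $I$ therefore form a semialgebraic set of codimension
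$$\kappa(I)=\sum_{t\notin I}\big(n-|I\cap\{1,\dots,t\}|\big).$$
If $I=\{t_1<\dots<t_n\}$, then $\kappa(I)=\sum_j(t_j-j)=w(I)$. If $|I|<n$, then $\kappa(I)\ge T-n+1=d+1$.

Let $\mathcal B\subset\mathbb R^{mkT}$ consist of the $N$-tuples of sequences whose pivot sets satisfy $\sum_i\kappa(I_i)\ge d+1$. Its dimension is at most $mkT-d-1$.

A pair $(U,v)\in O(m)\times\mathcal B$ determines a gradient sequence through $\mathrm{vec}(G_tU_i)=v_t^{(i)}$. This map is polynomial, since $G_t=\sum_i(G_tU_i)U_i^T$. Polynomial maps do not increase the dimension of semialgebraic sets [14, Section 2.8], so its image has dimension less than $mkT$.

Choose a gradient sequence outside the image. For every $U$, the pivot sets of the matrices $A_{U_i}$ then satisfy $\sum_i\kappa(I_i)\le d$. They all have $n$ elements, and their total delay is at most $d$. ∎

### 6.9 Proof of Theorem 4

Let $\Pi_i$ be the orthogonal projection onto the row space of $A_{U_i}$, and put
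$$S_U=A^T\bar\Delta_U^+A=\sum_{i=1}^N\Pi_i.$$
Then $\Lambda(H,\pi)=\|\mathbb E_\pi S_U\|$, which is at most $N$.

**Upper bound.** Let $Y\succeq0$ be a $T\times T$ matrix of trace one. Let $y_t$ be its eigenvectors and $\gamma_1\ge\gamma_2\ge\cdots$ its eigenvalues, with $\gamma_t=0$ for $t>T$. List the rows of $G(y_1),G(y_2),\dots$ in order. Choose $U\in O(m)$ such that, for each $j\le\min\{m,kT\}$, the span of its first $j$ columns contains the first $j$ listed vectors.

Then $\Pi_iy_t=0$ for $t\le n_i:=\lfloor(i-1)q/k\rfloor$. Since $\Pi_i$ has rank at most $kq$,
$$\mathrm{Tr}(Y\Pi_i)\le\sum_{n_i<t\le n_i+kq}\gamma_t.$$
A given $t$ occurs on the right only if $(i-1)q/k\in[t-kq,t)$, which holds for at most $k^2$ values of $i$. Hence $\mathrm{Tr}(YS_U)\le k^2$.

This holds for every such $Y$, with $U$ depending on $Y$. By the minimax theorem, the closed convex hull of the bounded set $\{S_U\}$ contains a matrix of norm at most $k^2$. Therefore $\inf_\pi\Lambda(H,\pi)\le k^2$.

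**Lower bound.** Take the sequence from Lemma 2, and let $p_I(U_i)$ be the minor of $A_{U_i}$ on the columns $I$. Now replace $G_t$ by $\eta^tG_t$, where $0<\eta<1$. Each block has full row rank $n=kq$ for every $U$.

Draw $n$-element sets $I_1,\dots,I_N$ independently, with $\Pr[I_i=I]$ proportional to $p_I(U_i)^2\eta^{2w(I)}$. These weights are proportional to the squared minors of the rescaled block. The Cauchy–Binet formula and the matrix determinant lemma give $\Pr[t\notin I_i]=1-(\Pi_i)_{tt}$.

Consider
$$h(U)=\sum_{\substack{I_1,\dots,I_N\\ \sum_iw(I_i)\le d}}\ \prod_ip_{I_i}(U_i)^2.$$
This function is continuous, and it is positive by Lemma 2. It therefore has a positive minimum $h_0$ on $O(m)$. The tuples of total delay at most $d$ have total weight at least $h_0\eta^{2d}$. All other tuples have total weight $O(\eta^{2d+2})$, uniformly in $U$. Delays are bounded, so for sufficiently small $\eta$ the expected total delay is at most $d+m/2=m^2/2$ for every $U$. Equivalently,
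$$\sum_tt\,(S_U)_{tt}\le\frac{m^2}2+\frac{mk(kq+1)}2\qquad\text{for every }U. \tag{5}$$

Fix such an $\eta$ and any $\pi$, and write $\Lambda=\Lambda(H,\pi)$. The numbers $s_t=\mathbb E_\pi(S_U)_{tt}$ lie in $[0,\Lambda]$ and sum to $mk$. Regard $s_t$ as a density on the interval $[t-1,t]$. A density on $[0,\infty)$ with total mass $mk$ and height at most $\Lambda$ has first moment at least $(mk)^2/(2\Lambda)$. Thus
$$\sum_tt\,s_t\ge\frac{(mk)^2}{2\Lambda}+\frac{mk}2 .$$
Averaging (5) over $\pi$ and comparing the two inequalities gives
$$\Lambda\ge\frac{(mk)^2}{m^2+mk^2q}=\frac{Nk^2}{N+k^2}.\qquad∎$$
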